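# THE NUMBER OF THRIFTY THEORIES OF A PARTIALLY DEFINED BOOLEAN FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory is thrifty if it has a disjunctive form from which no term and no literal can be dropped without contradicting the data. We estimate the largest number of thrifty theories of a single data set on $n$ variables, with no limit on the number of observations. The binary logarithm of this number is $2^n(1-\Theta(1/\sqrt n))$. For positive or unate theories it is $(\frac25+o(1))\binom n{\lfloor n/2\rfloor}$, and for threshold theories it is $(1+o(1))\,n\log_2 n$. All three estimates remain valid if the theories must also be basic.

## 1. Introduction

The question studied in this paper is how far a preference for simple explanations can narrow down an unknown cause-effect relationship. Crama, Hammer and Ibaraki [4] proposed two such preferences. A theory should be *thrifty*, that is, free of redundant terms and literals, and it should be *basic*, that is, built on a minimal set of factors. In their running example these requirements leave 21 theories out of $2^{249}$. They point out that the list may grow exponentially, and they turn to positive, unate and threshold theories, among others, to shorten it.

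We determine how long the list can be, in general and in these three classes. In table 1, $n$ is the number of factors and $N=\binom n{\lfloor n/2\rfloor}$. The number of observations is unrestricted, and logarithms are binary throughout.

Table 1. Logarithms of the numbers of theories

| Class | All functions of the class | Thrifty theories of the worst data set |
|---|---|---|
| unrestricted | $2^n$ | $2^n(1-\Theta(1/\sqrt n))$ |
| positive or unate | $(1+o(1))N$, see [11] | $(\frac25+o(1))N$ |
| threshold | $(1+o(1))n^2$, see [15] | $(1+o(1))\,n\log n$ |

Thrift therefore acts in three different ways. Without further assumptions it guarantees almost nothing. We construct one data set whose basic thrifty theories realize *every* assignment of values to a fixed set containing all but $O(2^n/\sqrt n)$ points. Among positive theories, thrift removes three fifths of the exponent. Among threshold theories, it leaves at most one theory for each choice of signs and ranking of the factors.

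We know of no earlier asymptotic estimates for the last column. The closest work in switching theory concerns the number of irredundant disjunctive forms and complexes of faces. Chukhrov [3] uses probabilistic constructions to obtain logarithms of order $n2^n$. Those results count expressions, whereas we count functions, that is, different predictions. Blais and Tan [1] approximate arbitrary functions by short disjunctive forms, but their terms need not be prime or irredundant for a data set fixed in advance. The Vapnik–Chervonenkis dimension of theories with few cubic terms is estimated in [9].

The positive case leads to counting the minimal transversals of a hypergraph defined by inclusion of sets (see [2] for another use of such transversals). For an arbitrary hypergraph with $v$ vertices and $e$ edges, results on connected domination in split graphs give the bound $O(1.3803^{v+e})$ [6], later improved to $O(1.3674^{v+e})$ [14]. Disjoint edges of size four give the known lower bound $4^{(v+e)/5}$. We use the geometry of the cube to prove that $4^{1/5}=1.3195\ldots$ is the correct base in our setting.

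## 2. Theories and faces

We identify 0-1 vectors with subsets of $\{1,\dots,n\}$ and use the Hamming distance. The vector $x+e_i$ is obtained from $x$ by changing coordinate $i$, and $x+e_S$ by changing all coordinates in $S$. A *face* is the set of points on which an elementary conjunction equals 1.

The following notions are those of [4]. A *partially defined function* $f$ is given by disjoint sets $T$ and $F$ of true and false points, which we assume nonempty. A *theory* is a Boolean function equal to 1 on $T$ and to 0 on $F$. A *pattern* is a face which meets $T$ and is maximal among the faces avoiding $F$.

A *thrifty expression* is a set of patterns covering $T$ in which each pattern has a *private* point of $T$, covered by no other. A theory is *thrifty* if its true set is the union of the patterns of a thrifty expression. These patterns are then prime implicants of the theory [4, theorems 2 and 3].

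A set of variables is *supporting* if some theory depends on these variables only. A theory is *basic* if it depends only on a minimal supporting set. Let us call $f$ *full* if, for every $i$, some point of $T$ and some point of $F$ differ in coordinate $i$ alone. A full function has just one supporting set, so all its theories are basic. Our lower bounds will all be obtained with full functions.

EXAMPLE 1

For $T=\{(1,1,1,1)\}$ and $F=\{(0,0,0,0)\}$, the thrifty theories are $x_1,x_2,x_3,x_4$. Five points, namely the true point and the four unit vectors, thus account for a choice among four theories. This is the source of the constant $\frac25=\frac15\log 4$.

## 3. Unrestricted theories

THEOREM 1

For all large $n$ there are a full partially defined function $f$ of $n$ variables and a set $U$ of $2^n(1-O(1/\sqrt n))$ points such that every map $U\to\{0,1\}$ is the restriction of a thrifty theory of $f$.

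THEOREM 2

For all large $n$, a partially defined function of $n$ variables has at most $2^{2^n(1-1/(100\sqrt n))}$ thrifty theories.

The idea behind theorem 1 is to give up a small part of the cube and to hide most of each pattern there. A pattern then shows only about $\sqrt n$ points in $U$, and these can be chosen freely. The main difficulty is to make all the required faces maximal for one and the same set $F$.

### 3.1. A COVERING BY STARS

Fix a radius $r$. If $b$ and $c$ are at distance $r+1$, the *star* with *tip* $b$ and *center* $c$ consists of the $r+1$ neighbors of $b$ at distance $r$ from $c$.

LEMMA 1

Let $m$ be large and $\sqrt m\le r\le 10\sqrt m$. There are a set $C\subseteq\{0,1\}^m$ and $O(2^m/\sqrt m)$ stars with centers in $C$ such that

(i) $O(2^m/\sqrt m)$ points lie in none of the stars;

(ii) $O(2^m/\sqrt m)$ points are at distance less than $r$ from $C$.

*Proof*

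Consider first a cube of dimension $q$ with $r=o(q)$, and put $B=\binom qr$. Choose $\lceil 2^q/B\rceil$ centers at random. A given point is at distance exactly $r$ from one of them with probability at least $1-1/e$. We can therefore fix centers whose spheres of radius $r$ cover at least half of the cube. The fraction of points within distance $r-1$ of a center is $O(r/q)$, and the fraction within distance $r-2$ is $O(r^2/q^2)$.

We cover each sphere by stars, classifying sets by their sums as in [7]. View the sphere as the family of $r$-subsets of $\mathbb Z_q$, and take as tips the $(r+1)$-sets with sum $t$. An $r$-set $I$ is missed only if $t-\sum I\in I$, and in that case we give it a star of its own. Averaging over $t$ shows that $B(1/r+r/q)$ stars suffice. All the spheres together need at most $2^{q+1}(1/r+r/q)$ stars.

We now repeat this on successive blocks of coordinates (compare [10, lemma 3.2]). Take disjoint blocks of sizes $q_j=\lfloor m/(2j^2)\rfloor$, for $1\le j\le\lceil\log m\rceil$. Let $C_j$ be the set of centers and $V_j$ the union of the spheres in block $j$. Writing $x^j$ for the part of $x$ in that block, put
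$$C=\bigcup_j\{x:\ x^j\in C_j,\ x^i\notin V_i\text{ for all }i<j\}.$$
Use each star of block $j$ with every setting of the other coordinates such that $x^i\notin V_i$ for $i<j$. These stars cover all points having some $x^j\in V_j$, which proves (i). Their number is at most
$$2^m\sum_j2^{2-j}(1/r+r/q_j)=O(2^m/\sqrt m).$$

Suppose that $x$ is within distance $r-1$ of a point $c$ in the $j$-th part of $C$. Then either $x^j$ is within distance $r-2$ of $c^j$, or $x$ agrees with $c$ outside block $j$. The fraction of such points is at most
$$\sum_j\big(O(r^2/q_j^2)+2^{1-j}O(r/q_j)\big)=O(1/\sqrt m).\qquad\square$$

### 3.2. THE CONSTRUCTION

*Proof of theorem 1*

Let $m=\lfloor n/3\rfloor$, $m_0=n-2m$ and $r=\lceil\sqrt{m_0}\,\rceil$. Write points as $(y,z,z')$, with $y\in\{0,1\}^{m_0}$ and $z,z'\in\{0,1\}^m$. The first component will carry the free choices. The other two will serve to make the faces maximal.

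*The first component.* Apply lemma 1 in dimension $m_0$ with radius $r$. Let $Y$ be the set of points which lie in a star, are not tips, and are at distance at least $r$ from $C$. Assign each point of $Y$ to one star containing it. This partitions $Y$ into $O(2^{m_0}/\sqrt n)$ *cells* of size at most $r+1$. Choose a *representative* in each cell, and call a subset of a cell *admissible* if it contains the representative.

Let $A$ be admissible. The smallest face containing $A$ and the tip of its star consists of $A$, the tip, and points at distance less than $r$ from the center. It therefore meets $Y$ exactly in $A$. Let $Q_A$ be a maximal face with $Q_A\cap Y=A$. For each coordinate $i$ fixed in $Q_A$, maximality provides a point
$$p(A,i)\in Y\cap(Q_A+e_i).$$

Draw an arc from $A$ to each admissible $A'$ containing some $p(A,i)$. There are no loops, and all outdegrees are at most $n2^r$. Every subgraph thus has a vertex of degree at most $2n2^r$. Hence there is a coloring $\chi$ of the admissible sets, with $2n2^r+1$ colors, such that
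$$p(A,i)\in Q_{A'}\ \Longrightarrow\ \chi(A')\ne\chi(A).\tag{1}$$

*The other two components.* Apply lemma 1 in dimension $m$ with radius $2r$, and let $\delta(z)$ be the distance from $z$ to the resulting set of centers. All but a fraction $O(1/\sqrt n)$ of the points have $\delta=2r$. Fix one of them, $z_0$. Let $Z$ consist of those at distance more than 2 from $z_0$.

For $z\in Z$, choose a nearest center, and let $I(z)$ be the set of $2r$ coordinates in which it differs from $z$. By the triangle inequality,
$$\delta(z+e_S)=2r-|S|\quad\text{for }S\subseteq I(z).\tag{2}$$
For each $r$-subset $S$ of $I(z)$, call the face $\{z+e_{S'}:S'\subseteq S\}$ a *cone*, with *apex* $z$ and *foot* $z+e_S$. On a cone we have $\delta\ge r$, with equality only at the foot. Also, a point of a cone with $\delta\ge2r-1$ is within distance 1 of the apex.

Let $\sigma$ be a coloring of $\{0,1\}^m$ with $m^2$ colors in which points at distance 1 or 2 have different colors. A *label* is a pair made of a color of $\chi$ and a color of $\sigma$. There are $L=O(n^32^r)$ labels. Give independent uniform labels to the points with $\delta=r$. Since
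$$2^mL\exp\Big(-\tbinom{2r}{r}\big/L\Big)<1,$$
we can fix a labeling in which, for every $z\in Z$, every label occurs at the foot of a cone with apex $z$.

*The data.* For each admissible $A$ and all $z,z'\in Z$, fix a face
$$P(A,z,z')=Q_A\times R\times R'.$$
Here $R$ is a cone with apex $z$ and foot labeled $(\chi(A),\sigma(z'))$, and $R'$ is a cone with apex $z'$ and foot labeled $(\chi(A),\sigma(z))$. Call these the *selected* faces, and put $x_0=(0,z_0,z_0)$.

Let $T$ consist of $x_0$ and all points $(t,z,z')$ with $t$ a representative and $z,z'\in Z$. Let $F$ consist of all points, other than $x_0$, which lie in no selected face. No cone contains $z_0$ or a neighbor of $z_0$, so all neighbors of $x_0$ belong to $F$. Hence $f$ is full and $\{x_0\}$ is a pattern.

*Every selected face is a pattern.* Consider $P=P(A,z,z')$. Let $a,a'$ be the feet of $R,R'$, and let $t\in A$ be the representative. For each coordinate $i$ fixed in $P$, we exhibit a point of $P+e_i$ lying in no selected face.

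(a) If $i$ is fixed in $Q_A$, take $(p(A,i),a,z')$. If this point lay in $P(A',z_1,z_1')$, then $a$ would be the foot of the second factor of that face. Its label would give $\chi(A')=\chi(A)$, contradicting (1).

(b) If $i$ is fixed in $R$ and $i\in I(z)$, take $(t,a+e_i,z')$. By (2) we have $\delta(a+e_i)=r-1$, so $a+e_i$ lies in no cone.

(c) If $i$ is fixed in $R$ and $i\notin I(z)$, take $(t,z+e_i,a')$. If this point lay in $P(A',z_1,z_1')$, the label of $a'$ would give $\sigma(z_1)=\sigma(z)$. Since $\delta(z+e_i)\ge2r-1$, the apex $z_1$ is within distance 2 of $z$. Hence $z_1=z$ and $i\in I(z)$, a contradiction.

The coordinates fixed in $R'$ are treated symmetrically. Each of the points exhibited has a component with $\delta\le r$. It therefore differs from $x_0$ and belongs to $F$.

*The theories.* Put $U=(Y\times Z\times Z)\setminus T$, which has the required size. Observe that
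$$P(A,z,z')\cap(Y\times Z\times Z)=A\times\{z\}\times\{z'\}.$$
Let $\varphi:U\to\{0,1\}$ be given. For each cell and all $z,z'\in Z$, take the pattern $P(A,z,z')$ in which $A$ consists of the representative and of the other points $y$ of the cell with $\varphi(y,z,z')=1$. Add the pattern $\{x_0\}$.

Each of these patterns contains exactly one point of $T$, and each point of $T$ is covered exactly once. They form a thrifty expression, and its theory agrees with $\varphi$ on $U$. $\square$

### 3.3. THE UPPER BOUND

We shall use the edge-isoperimetric inequality [8]: the degrees in the subgraph of the cube induced by a set $A$ sum to at most $|A|\log|A|$.

*Proof of theorem 2*

Put $M=2^n$ and $s=M/(100\sqrt n)$. If $|T|\ge s$, there are at most $2^{M-s}$ theories of any kind. Otherwise, the true set of each thrifty theory is a union of at most $s$ faces. We count all such unions $G$.

Give a face of dimension $d$ the *cost* $4(d+1)\log n$. Call a family of faces *economical* if the size of its union is at least its total cost. Choose an inclusion-maximal economical family of faces contained in $G$, and let $W$ be its union.

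Suppose first that $|W|\ge M/\sqrt n$. Then $2^{-|W|}$ is at most $2^{-M/(2\sqrt n)}$ times the product of $n^{-2(\dim Q+1)}$ over the faces $Q$ of the family. There are at most $Mn^d$ faces of dimension $d$. Summing $2^{M-|W|}$ over the families, we find that the number of sets $G$ in this case is at most
$$2^{M-M/(2\sqrt n)}\prod_Q\big(1+n^{-2(\dim Q+1)}\big)\le2^{M-M/(2\sqrt n)}e^{2M/n^2}.\tag{3}$$

Suppose now that $|W|<M/\sqrt n$. Let $B$ be the set of points with more than $8\sqrt n$ neighbors in $W$. Then $|B|\le M/8$. Call a face $Q$ of dimension $d$ *tame* if some $x\in Q\setminus(W\cup B)$ has at most $(d+1)/\log^2n$ neighbors in $Q\setminus W$.

A tame face satisfies $d\le8\sqrt n+(d+1)/\log^2n$, so $d+1\le9\sqrt n$. It is determined by $x$, a subset of the directions leading from $x$ into $W$, and at most $9\sqrt n/\log^2n$ further directions. For a given $W$ there are therefore at most $M2^{9\sqrt n}$ tame faces.

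By the maximality of the family, every face $Q\subseteq G$ of dimension $d$ satisfies $|Q\setminus W|<4(d+1)\log n$. By the isoperimetric inequality, only $O(\log^4n)$ points of $Q\setminus W$ have more than $(d+1)/\log^2n$ neighbors in $Q\setminus W$. Thus, if $Q$ is not tame, it has $O(\log^4n)$ points outside $W\cup B$.

Consequently $G$ is determined by:

- the set $W$, with $2^{o(M)}$ choices;
- the set $G\cap B$, with at most $2^{M/8}$ choices;
- at most $s$ tame faces, with at most $(eM2^{9\sqrt n}/s)^s=2^{(0.09+o(1))M}$ choices;
- $O(s\log^4n)=o(M)$ further points, with $2^{o(M)}$ choices.

This gives at most $2^{M/4}$ sets. Together with (3), the total is less than $2^{M-s}$. $\square$

## 4. Special theories

### 4.1. POSITIVE AND UNATE THEORIES

A function is *positive* if it is nondecreasing in every variable. It is *unate* if complementing some variables makes it positive. The prime implicants of a positive function correspond to its minimal true points, and any expression of the function by prime implicants contains all of them.

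THEOREM 3

The largest number of positive thrifty theories of a partially defined function of $n$ variables is $2^{(2/5+o(1))N}$. The same holds for unate thrifty theories. Both statements remain true if only basic theories are counted.

Let $\mathcal A$ be an antichain of sets, called *bottoms*, and let $\mathcal B$ be a family of sets, called *tops*. The bottoms *of* a top are those contained in it. A *cover* is a subfamily of $\mathcal A$ containing a bottom of every top. Each member of a minimal cover has a *private* top, which contains no other member. Put
$$D(\mathcal A,\mathcal B)=\{p:\ u\subseteq p\subseteq x\text{ and }|p\setminus u|\le2\text{ for some }u\in\mathcal A,\ x\in\mathcal B\}.$$

LEMMA 2

There are at most $4^{|D(\mathcal A,\mathcal B)|/5}$ minimal covers.

This lemma requires a case analysis, which we defer to the appendix. The next one adapts Lubell's chain argument [13].

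LEMMA 3

If every top has fewer than $\log n$ bottoms, then $|D(\mathcal A,\mathcal B)|\le(1+o(1))N$.

*Proof*

Let $D_0$ consist of the members of $D(\mathcal A,\mathcal B)$ whose size is within $n^{2/3}$ of $n/2$. This discards $o(N)$ sets. Fix $p\in D_0$, and consider the sets $q\in D_0$ with $q\subset p$ and $|p\setminus q|=t$, where $1\le t\le2n^{2/3}$.

Each such $q$ arises by choosing a bottom $u\subseteq p$ with $|p\setminus u|\le t+2$ and deleting $t$ elements of $p\setminus u$. There are thus at most $\binom{t+2}2\log n$ of them. A random maximal chain through $p$ contains a given $q$ with probability $1/\binom{|p|}t\le(5n^{-1/3})^t$. Summing over $q$ and $t$ gives $o(1)$.

Hence $p$ is the lowest member of $D_0$ on a uniformly random maximal chain with probability at least $(1-o(1))/N$. These events are disjoint for different $p$. $\square$

*Proof of theorem 3*

*Upper bound.* Take as bottoms the sets of variables of the positive patterns, and as tops the minimal members of $T$. Both families are antichains, so each has at most $N$ members. Every positive thrifty theory is given by a minimal cover $X$. We dispose of the tops with many bottoms by recording a little information about $X$, in the manner of Kleitman and Winston [12].

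Start with $\mathcal A'=\mathcal A$ and $I=J=\emptyset$. Suppose that some $u\in X\setminus I$ has a private top $x$ with at least $\log n$ bottoms in $\mathcal A'$. Then add $u$ to $I$, add $x$ to $J$, and delete those bottoms from $\mathcal A'$. The only member of $X$ deleted is $u$. This step can be repeated at most $N/\log n$ times, so the final pair $(I,J)$ takes $2^{o(N)}$ values.

When no further step is possible, let $\mathcal B'$ consist of the tops which contain no member of $I$ and have fewer than $\log n$ bottoms in $\mathcal A'$. Then $X\setminus I$ is a minimal cover for $(\mathcal A',\mathcal B')$, and this pair is determined by $(I,J)$. Lemmas 2 and 3 give the bound. For unate theories, multiply by the $2^n$ ways of complementing variables.

*Lower bound.* We use a theorem of Katona and Nagy [10, theorem 1.1], found independently by Dove and Griggs [5]. Fix a finite poset. Let $h$ be the least possible number of sets lying between two members of an induced copy of it, the members included. The theorem gives $(1/h+o(1))N$ induced copies among the subsets of $\{1,\dots,n\}$, such that sets from different copies are incomparable.

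Apply this to the poset of four incomparable elements below a fifth. A 4-set and its 3-subsets show that $h=5$, so we obtain $s=(1/5+o(1))N$ copies. Let $\mathcal A$ be the antichain of their $4s$ lower sets. Let $T$ consist of their upper sets, and $F$ of all sets containing no member of $\mathcal A$. Each member of $\mathcal A$ defines a positive pattern. Choosing one in each copy gives $4^s$ different positive thrifty theories.

It remains to make the function full. An antichain on $n-1$ elements has at most $(1/2+o(1))N$ members, so each coordinate $i$ belongs to some $u_i\in\mathcal A$. Notice that $u_i\setminus\{i\}\in F$. For each copy containing some $u_i$, replace its upper set in $T$ by its four lower sets. The resulting function is full, and at least $4^{s-n}$ positive thrifty theories remain. $\square$

### 4.2. THRESHOLD THEORIES

A *threshold* function equals 1 exactly when $\sum w_ix_i\ge\theta$, for some real weights $w_i$ and threshold $\theta$.

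THEOREM 4

A partially defined function of $n$ variables has at most $2^nn!$ thrifty threshold theories. For all large $n$, some full function has at least $2^{n\log n-O(n\log\log n)}$ thrifty threshold theories which are positive and quadratic.

*Proof*

After complementing and renumbering the variables in one of $2^nn!$ ways, the weights satisfy $w_1\ge\dots\ge w_n\ge0$. We show that at most one thrifty theory $\psi$ has such weights.

For $x\in T$, list the elements of $x$ in increasing order, and let $u(x)$ be the shortest initial segment on which $\psi=1$. Its last element has the least weight, so $u(x)$ is a minimal true point. The corresponding conjunction therefore occurs in the thrifty expression of $\psi$, and is a pattern.

It follows that $u(x)$ is the shortest initial segment of $x$ contained in no member of $F$. This description does not involve $\psi$. The patterns obtained in this way cover $T$, so by minimality they make up the whole expression.

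For the lower bound, put $b=\lceil\log n\rceil$, $s=\lfloor n/(b+1)\rfloor$ and $p=n-s$. Name the variables $v_1,\dots,v_s,y_1,\dots,y_p$. Consider any ordered partition of $\{1,\dots,p\}$ into blocks $B_1,\dots,B_s$ of which the first $s-1$ have size $b$. The last block has size between $b$ and $2b$. Put $S_j=B_1\cup\dots\cup B_j$ and
$$\psi=\bigvee_{i<j}v_iv_j\ \vee\ \bigvee_j\ \bigvee_{l\in S_j}v_jy_l.\tag{4}$$
This is a threshold function. Take $\theta=n^s$, give $v_j$ the weight $n^s-n^{s-j}$, and give $y_l$ the weight $n^{s-j}$ for $l\in B_j$.

Let $F$ consist of all points $(0,y)$ and $(e_j,0)$. Let $T$ consist of the points $(e_i+e_j,0)$ with $i<j$, and the points $(e_j,y)$ with $|y|=p-|S_j|+1$. These data do not depend on the partition. They define a full function, as one sees by comparing $(e_j,y)$ with $(0,y)$, and $(e_s,e_l)$ with $(e_s,0)$.

The terms of (4) are patterns, and they cover $T$. The term $v_iv_j$ has the private point $(e_i+e_j,0)$. The term $v_jy_l$ has the private point $(e_j,y)$, where $y$ consists of $l$ and the complement of $S_j$. Hence $\psi$ is thrifty.

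Different partitions give different functions. Their number is at least $p!/(2b)^p$, and $p\ge n-n/\log n$. $\square$

EXAMPLE 2

In example 6 of [4], the point $(1,0,1,1)$ is true, the point $(1,0,1,0)$ is false, and no false point has $x_3=x_4=1$. The ranking $w_1\ge\dots\ge w_4\ge0$ forces the term $x_1x_3x_4$, which is not a pattern. Thus no thrifty threshold theory has this ranking.

## 5. Conclusions

Theorems 1–4 describe the best guarantees that thrift can offer in terms of the number of factors. Requiring theories to be basic improves none of the estimates in table 1, whereas a structural assumption changes the effect of thrift substantially.

These are worst-case statements, and our extremal data sets are exponentially large. It would be useful to have sharp bounds in terms of both the number of factors and the number of observations. We also leave open the second-order term in theorem 4, and the question of whether the base $4^{1/5}$ is valid for arbitrary hypergraphs.

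## Appendix

PROOF OF LEMMA 2

We use induction on $|D|$, where $D=D(\mathcal A,\mathcal B)$. Delete the nonminimal tops, and then the bottoms contained in no top. This preserves the minimal covers and does not enlarge $D$. We may assume that there is a top and that every top has a bottom, since otherwise there is at most one minimal cover.

The *mass* of a collection of minimal covers is its cardinality divided by $4^{|D|/5}$. We must show that the total mass $\mu$ is at most 1. Put $a_i=4^{-i/5}$. Then $a_{i+5}=a_i/4$ and, to six decimals,
$$a_1=0.757858,\quad a_2=0.574349,\quad a_3=0.435275,\quad a_4=0.329877.$$

For $I\subseteq\mathcal A$, let $g(I)$ be the number of members of $D$ containing a member of $I$. If $I,O\subseteq\mathcal A$ are disjoint and not both empty, then
$$\operatorname{mass}\{X:\ I\subseteq X,\ X\cap O=\emptyset\}\le a_{g(I)+|O|}.\tag{5}$$
Indeed, form the *residual pair* by deleting the bottoms in $I\cup O$ and the tops containing a member of $I$. Then $X\setminus I$ is a minimal cover for this pair, whose set $D$ has lost $O$ and the $g(I)$ sets just counted.

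**Reductions.** A bottom which is also a top lies in every cover, and (5) gives $\mu\le a_1$. If $g(u)\ge6$ for some bottom $u$, then $\mu\le a_1+a_6<1$. We exclude both cases from now on.

A top at distance at least 3 above $u$ would give $g(u)\ge7$, and two tops at distance 2 would give $g(u)\ge6$. Writing $d(u)$ for the number of tops containing $u$, we obtain the following facts.

(A) We have $g(u)\ge d(u)+1$. If $d(u)\ge2$ and $g(u)\le4$, then equality holds and all tops containing $u$ are neighbors of $u$.

(B) A common bottom of two tops equals their intersection. Otherwise it would be at distance at least 2 from both.

Call $u$ *pendant* if $d(u)=1$, and *light* if $d(u)=2$ and $g(u)=3$.

Let $x$ be a top with the least number $k$ of bottoms, and let $E$ be the set of these bottoms. For $u\in E$, inequality (5) gives
$$\operatorname{mass}\{X\cap E=\{u\}\}\le a_{g(u)+k-1},\qquad \operatorname{mass}\{u\in X\}\le d(u)\,a_{g(u)+k-1}.\tag{6}$$
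The second bound is obtained by summing over the possible private tops of $u$.

**The case $k\ge6$.** Sum both masses in (6) over $u\in E$. Every minimal cover is counted at least twice, so
$$2\mu\le k\max_d\,(d+1)a_{d+k}=4k\,a_{k+3}\le24a_9<2.$$

**Estimates for $k\le5$.** List $E$ as $u_1,\dots,u_k$, with the pendant bottoms first and the others in nonincreasing order of $g_j=g(u_j)$. Let $\tau_j$ be the mass of the covers whose first member in $E$ is $u_j$. Then $\mu=\sum\tau_j$, and
$$\tau_j\le a_{k+1}\ \text{ if $u_j$ is pendant},\qquad \tau_j\le a_{j-1+g_j}\le a_{j+2}\ \text{ otherwise}.\tag{7}$$

Suppose that $j<l$, that $u_j,u_l$ are not pendant, and that $g_j,g_l\le4$. By (A), their tops other than $x$ have the forms $u_j\cup\{h\}$ and $u_l\cup\{h'\}$, with $h,h'\notin x$. By (B), each of these has at least $k-1$ bottoms outside $E$. They can share a bottom only if $h=h'$, since otherwise their intersection is a proper subset of $u_j$.

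Call two such tops *linked* if they share a bottom and have exactly $k$ bottoms each. The linked pairs form a matching between the other tops of $u_j$ and those of $u_l$. Together, a linked pair has $2k-3$ bottoms outside $E$, and any other pair has at least $2k-2$.

Let $\tau_{jl}$ be the mass of the covers whose first two members in $E$ are $u_j,u_l$. Apply (5) with $I=\{u_j,u_l\}$, for which $g(I)=g_j+g_l-1$. Each of the $(g_j-2)(g_l-2)$ choices of private tops contributes to $\tau_{jl}$ at most
$$a_{g_j+g_l+l+2k-6}\ \text{ if they are linked},\qquad a_{g_j+g_l+l+2k-5}\ \text{ otherwise}.\tag{8}$$

**The case $k\le2$.** By (7), $\mu\le a_2$ for $k=1$, and $\mu\le2a_3<1$ for $k=2$. These estimates do not use the minimality of $k$. Applying them to a residual pair gives a refinement which we shall need below.

(C) Suppose that a top containing no member of $I$ has at most two bottoms outside $O$. Then the right side of (5) may be multiplied by $2a_3$. If it has at most one, the factor may be taken to be $a_2$.

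**The case $k=5$.** If $E$ contains a pendant bottom, (5) and (6) give $\mu\le a_1+a_6<1$. Otherwise, let $q$ be the number of indices with $g_j=5$. For $q<j<l$, the bounds (8) give
$$\tau_{jl}\le\begin{cases}a_{l+10}&\text{if }g_j=g_l=3,\\ a_{l+11}+a_{l+12}&\text{if }g_j=4,\ g_l=3,\\ 2(a_{l+12}+a_{l+13})&\text{if }g_j=g_l=4.\end{cases}$$
The first bound is smaller than the second. Using (6) and (7), and grouping terms by $l$, we obtain
$$\mu\le\sum_{j\le q}a_{j+4}+\sum_{l=q+1}^5\max\big\{a_7+(l-q-1)(a_{l+11}+a_{l+12}),\ a_8+2(l-q-1)(a_{l+12}+a_{l+13})\big\}.$$
For $q=1,\dots,5$, the right side is less than $0.98,\ 0.94,\ 0.90,\ 0.84,\ 0.78$, respectively.

If $q=0$ and $g_1=4$, the term for $l=1$ may be replaced by $a_8$, and the sum is less than $0.99$. If $g_1=3$, then all five bottoms are light, and
$$\mu\le5a_7+\sum_{l=2}^5(l-1)a_{l+10}<0.94.$$

**The case $k\in\{3,4\}$, with the last three bottoms not all light.** For $k=3$, (7) gives $\mu\le3a_4<1$. For $k=4$ with $u_1$ pendant, it gives $\mu\le4a_5=1$. For $k=4$ with no pendant bottom, we have $g_1,g_2\ge4$, and (6)–(8) give
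$$\mu\le a_4+a_5+(a_6+a_{12})+a_6<0.995.$$

**The case $k\in\{3,4\}$, with the last three bottoms light.** Let $\nu$ be the mass of the covers for which $X\cap E$ consists of two or three of these three bottoms. We distinguish cases by the number of linked pairs among their three second tops.

If there is at most one, order the three bottoms so that the tops of the first two are not linked. Then (8) gives the first line of table 2.

If there are at least two, all three tops have exactly $k$ bottoms. By (B), different linked pairs share different bottoms. When $X\cap E$ is a given pair of the light bottoms, their second tops are private. Thus (5) gives $a_{3k}$ if these tops are linked, and $a_{3k+1}$ otherwise.

If the remaining top is in $\lambda$ linked pairs, it keeps at most $k-1-\lambda\le3-\lambda$ bottoms. By (C), we gain a factor $2a_3$ when $\lambda=1$, and a factor $a_2$ when $\lambda=2$. Finally, the covers for which $X\cap E$ consists of all three bottoms have mass at most $a_{4k-1}$ with two linked pairs, and at most $a_{4k-2}$ with three. Adding these contributions gives the other two lines of table 2.

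Table 2. Upper bounds on $\nu$

| Linked pairs | Bound | $k=3$ | $k=4$ |
|---|---|---|---|
| 0 or 1 | $2a_{3k}+a_{3k+1}$ | 0.228 | 0.100 |
| 2 | $5a_{3k+3}+a_{4k-1}$ | 0.227 | 0.094 |
| 3 | $3a_{3k+2}+a_{4k-2}$ | 0.205 | 0.083 |

For $k=3$ we obtain $\mu\le3a_5+\nu<1$.

For $k=4$ we have $\mu\le\tau_1+3a_6+\nu$, which is less than 1 whenever $\tau_1\le a_4$. By (7), this settles the case in which $u_1$ is not light.

Suppose then that all four bottoms are light. If two of their second tops are not linked, number the corresponding bottoms $u_1$ and $u_2$. By (6) and (8),
$$\tau_1\le a_6+2a_{11}+a_{12}<a_4.$$
If all pairs are linked, then $\tau_1\le a_6+a_{10}+a_{11}+a_{12}<0.336$ and $\nu\le0.083$, so that $\mu<0.99$. $\square$
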